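\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\setlist{nosep}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\KInf}{\mathcal{K}_\infty}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Hlow}{\underline{H}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}

\title{\LARGE\bf Minimal data rates for input-to-state stabilization of a class of Lipschitz nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
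\maketitle

\begin{abstract}
We ask what data rate is needed for global input-to-state stability (ISS) of a nonlinear plant when no bound on the disturbance is known.
The nonlinearity is globally Lipschitz, is $C^1$ near the origin, and enters through the disturbance matrix.
The plant has a stabilizable linearization and is controllable in arbitrarily short time by unconstrained inputs.
We achieve ISS at every rate above the larger of two numbers: the entropy of the linearization, and the least entropy of a time-varying linear system formed from averages of the Jacobian over large cubes.
No smaller rate suffices if the nonlinearity is bounded, or piecewise affine with finitely many pieces, or generic in the $C^1$ sense, or if the state is scalar.
The converse assumes no hyperbolicity.
One example shows that the formula fails for some exceptional plants.
Another shows that, unlike in the linear case, disturbances can raise the minimal rate from zero to a positive value.
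\end{abstract}

\section{Introduction}\label{sec:intro}
A controller that receives finitely many bits per unit time can stabilize an unstable plant only if the bits arrive fast enough.
For linear systems, the threshold is the sum of the real parts of the unstable eigenvalues \cite{HOV,TM}; see \cite{NFZE} for a survey.

If a disturbance of unknown size acts on the plant, the natural goal is input-to-state stability (ISS) \cite{Sontag}.
For linear systems, Liberzon and Ne\v{s}i\'c \cite{LN} reached this goal by dynamic quantization, and Sharon and Liberzon \cite{SL} did so at rates arbitrarily close to the threshold above.
For linear plants, then, robustness to unknown disturbances requires no extra rate.
Zamani and Yang \cite{ZY} recently obtained ISS under an explicit rate condition by alternating stabilizing and searching stages, and they named nonlinear dynamics as a subject for further work.

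The nonlinear results known to us fall into two groups.
The first gives sufficient conditions for stabilization \cite{LH}, and for ISS or its semiglobal practical version \cite{KN,FC,ZLWL}.
The second gives exact rates for disturbance-free problems, either near an equilibrium \cite{NEMM} or on a compact uniformly hyperbolic set \cite{DK}.
Lower bounds in this second line of work use the divergence of the vector field \cite{CK}, in which contraction cancels expansion, or they assume a hyperbolic or partially hyperbolic splitting \cite{KD,Kawan}.
Neither group identifies the rate needed for global ISS.
Large disturbances produce large uncertainty sets, and on such sets the dynamics need not be hyperbolic or close to linear.

This paper treats globally Lipschitz plants that are controllable in arbitrarily short time; Section~\ref{ssec:sys} lists the assumptions.
Globally Lipschitz strict-feedback systems are included.
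For generic nonlinearities, and for every nonlinearity in several explicit classes, we prove that the minimal rate for ISS is
\begin{equation}\label{eq:formula}
	R^* = \max\{h(A_0),\, H(\cM)\}.
\end{equation}
Here $h(A_0)$ is the classical threshold for the linearization at the origin.
The convex set $\cM$ is generated by the averages of the Jacobian over large cubes, and $H(\cM)$ is the least entropy of a system $\dot y = M(t) y$ with $M(t) \in \cM$.
The second term does not depend on the dynamics in any bounded region, and it can be smaller than the entropy of every single matrix in $\cM$.
For the remaining plants we prove upper and lower bounds, and we show that no formula in terms of $A_0$ and $\cM$ covers all of them.

The main step is a converse, Lemma~\ref{lem:confine}.
It says that confining a nonlinear system to a ball takes a rate of at least $H(\cA)$, where $\cA$ is the closed convex hull of its Jacobians on that ball.
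The proof combines a volume estimate for minors of the flow with a first-order optimality condition for growth exponents.
It borrows from Bochi and Morris \cite{BM} the device of placing a short matrix product between two copies of a long one.
For sufficiency we use dither, a classical way of averaging a nonlinearity \cite{ZS}.
The two stages of our strategy, the lower limit on the radius during a search, and the special message for states near the origin are adapted from \cite{ZY}.

Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:main} states the theorems.
Section~\ref{sec:strat} gives the strategy in terms of codebooks, which Section~\ref{sec:reach} constructs.
Section~\ref{sec:proof} proves the bounds and the formula, Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} lists open questions.
The lemmas are proved in the appendix.

\emph{Notation:}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\Ball(r) := \{x : |x| \leq r\}$, and $s^+ := \max\{s, 0\}$.
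The singular values of $\Phi \in \R^{n \times n}$ are $\sigma_1(\Phi) \geq \cdots \geq \sigma_n(\Phi)$.
Its exterior power $\wedge^k \Phi$ is the matrix of its $k \times k$ minors, and $\|\wedge^k \Phi\| = \sigma_1(\Phi) \cdots \sigma_k(\Phi)$.
The Jacobian of a Lipschitz map $g$, defined almost everywhere, is $g'$.
The class $\KInf$ consists of the increasing homeomorphisms of $[0, \infty)$.

\section{Problem formulation}\label{sec:pre}

\subsection{System definition}\label{ssec:sys}
The plant is
\begin{equation}\label{eq:sys}
	\dot x = f(x) + B u + D d, \qquad f(x) := A x + D \varphi(x), \qquad x(0) = x_0,
\end{equation}
with state $x \in \R^n$, input $u \in \R^{n_u}$, disturbance $d \in \R^{n_d}$, and a known map $\varphi: \R^n \to \R^{n_d}$.
Inputs and disturbances are measurable and locally essentially bounded, and $\|d\|_J$ is the essential supremum of $|d|$ on $J$.
The choice $\varphi = 0$ gives the model of \cite{ZY}.
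If $D = I$, the form of $f$ is no restriction.

\begin{ass}[Regularity]\label{ass:reg}
The map $\varphi$ is globally Lipschitz, is $C^1$ near the origin, and satisfies $\varphi(0) = 0$.
\end{ass}
Let $A_0 := f'(0)$, and let $L \geq 1$ be a Lipschitz constant of $f$.
We write $\xi(t, a, u)$ for the solution of \eqref{eq:sys} with $x_0 = a$ and $d \equiv 0$.

\begin{ass}[Controllability]\label{ass:ctrl}
The pair $(A_0, B)$ is stabilizable.
For all $a, b \in \R^n$ and $\tau > 0$, some input $u$ gives $\xi(\tau, a, u) = b$.
\end{ass}
Assumption~\ref{ass:ctrl} holds if $(A, B)$ is controllable and $\operatorname{im} D \subset \operatorname{im} B$, because the input can then cancel $D \varphi$ along any trajectory of the linear part.
It also holds for every strict-feedback system
\begin{equation}\label{eq:strict}
	\dot x_i = x_{i+1} + \varphi_i(x_1, \ldots, x_i) + d_i, \quad 1 \leq i \leq n, \qquad x_{n+1} := u,
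\end{equation}
that satisfies Assumption~\ref{ass:reg}.%
\footnote{The linearization of \eqref{eq:strict} is controllable.
For $d \equiv 0$, the variables $\tau^{i-1} x_i(\tau s)$ obey a chain of integrators in the time $s$, perturbed by a map with Lipschitz constant $O(\tau)$.
Let $u_p$, linear in $p \in \R^n$, steer the unperturbed chain from $0$ to $p$ in unit time.
From a fixed initial state, the endpoint of the perturbed chain under $u_p$ is $p$ plus an $O(\tau)$-Lipschitz function of $p$.
For small $\tau$, this map is onto by the contraction principle.
For larger $\tau$, wait first with zero input.}

\subsection{Information structure}\label{ssec:info}
Fix a sampling period $\tau_s > 0$ and an integer $N \geq 2$, and let $t_j := j \tau_s$.
At time $t_j$, the sensor sends one symbol from $\{0, \ldots, N-1\}$, chosen as a function of $x(t_0), \ldots, x(t_j)$.
The controller chooses the input on $[t_j, t_{j+1})$ as a function of the symbols received up to and including time $t_j$.
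These functions are arbitrary, and together they form a \emph{strategy}.
Its \emph{data rate} is
\[
	R := \frac{\ln N}{\tau_s}
\]
nats per unit time; division by $\ln 2$ converts this to bits.

As in \cite{ZY}, a strategy \emph{achieves ISS} if there are $\gamma_1, \gamma_2, \gamma_3 \in \KInf$ such that every closed-loop solution obeys
\begin{align}
	|x(t)| &\leq \gamma_1(|x_0|) + \gamma_2(\|d\|_{[0, \infty)}) \qquad \text{for all } t \geq 0, \label{eq:gs} \\
	\limsup_{t \to \infty} |x(t)| &\leq \gamma_3 \Big( \lim_{t \to \infty} \|d\|_{[t, \infty)} \Big). \label{eq:ag}
\end{align}
The \emph{minimal data rate} $R^*$ is the infimum of $R$ over all pairs $(\tau_s, N)$ for which some strategy achieves ISS.

\section{Main results}\label{sec:main}
We begin with the two terms in \eqref{eq:formula}.
For $\Phi \in \R^{n \times n}$, let
\[
	\omega(\Phi) := \prod_{i=1}^n \max\{1, \sigma_i(\Phi)\} = \max_{0 \leq k \leq n} \|\wedge^k \Phi\|.
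\]
The second expression shows that $\omega$ is submultiplicative.
Let $\cA \subset \R^{n \times n}$ be nonempty, compact and convex.
Denote by $\cS_T(\cA)$ the set of transition matrices over $[0, T]$ of the systems $\dot y = M(t) y$ with piecewise continuous $M: [0, T] \to \cA$.
The \emph{least entropy} of $\cA$ is
\begin{equation}\label{eq:H}
	H(\cA) := \inf_{T > 0}\ \inf_{\Phi \in \cS_T(\cA)} \frac{1}{T} \ln \omega(\Phi).
\end{equation}
This is a best-case counterpart of the worst-case entropy of switched linear systems in \cite{BJ}.
Enlarging $\cA$ cannot increase $H(\cA)$.
For a single matrix $M$ with eigenvalues $\lambda_i(M)$, Gelfand's formula gives
\[
	H(\{M\}) = h(M) := \sum_{i=1}^n (\operatorname{Re} \lambda_i(M))^+.
\]

Let $Q_r(x) := x + [-r/2, r/2]^n$.
For a Lipschitz map $g$, let $g_r(x)$ be the mean of $g$ over $Q_r(x)$.
Then $g_r$ is $C^1$, the difference $g_r - g$ is bounded, and $g_r'(x)$ is the mean of $g'$ over $Q_r(x)$.
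Define the nonempty compact convex sets
\begin{equation}\label{eq:M}
	\cN(\varphi) := \operatorname{conv} \Big\{ \lim_{j \to \infty} \varphi_{r_j}'(a_j) : r_j \to \infty,\ a_j \in \R^n \Big\}, \qquad \cM := A + D\, \cN(\varphi),
\end{equation}
where all sequences for which the limit exists are allowed.
Finally, let
\begin{equation}\label{eq:Hlow}
	\Hlow := \sup_\psi H \big( A + D\, \cconv\, \psi'(\R^n) \big),
\end{equation}
where $\psi$ ranges over the globally Lipschitz $C^1$ maps for which $\psi - \varphi$ is bounded.

\begin{thm}\label{thm:bounds}
Let the plant \eqref{eq:sys} satisfy Assumption~\ref{ass:reg}, and fix any $\tau_s > 0$ and $N \geq 2$.
\begin{enumerate}[a)]
\item If Assumption~\ref{ass:ctrl} holds and $R > \max\{h(A_0), H(\cM)\}$, then some strategy achieves ISS.
\item If some strategy satisfies \eqref{eq:gs}, then $R \geq \max\{h(A_0), \Hlow\}$.
\end{enumerate}
\end{thm}

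The next theorem gives conditions under which the two bounds meet.
For its last part, prescribe for each component of $\varphi$ a set of coordinates on which it may depend.
Let $\cX$ be the Banach space of $C^1$ maps with this pattern, with $\varphi(0) = 0$, and with finite norm $\sup_x \|\varphi'(x)\|$.
Both the unrestricted pattern and the pattern in \eqref{eq:strict} are allowed.

\begin{thm}\label{thm:exact}
Under Assumption~\ref{ass:reg}, we have $\Hlow = H(\cM)$ in each of the following cases.
\begin{enumerate}[a)]
\item The map $\varphi$ differs by a bounded map from one that is positively homogeneous of degree one. This includes all bounded $\varphi$ and all piecewise affine $\varphi$ with finitely many pieces.
\item The set $\cM$ consists of one matrix.
\item The Jacobians of $f$ are all upper triangular or all lower triangular, as happens when $n = 1$. In this case $H(\cM) = \min_{M \in \cM} h(M)$.
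\item The map $\varphi$ belongs to a certain dense $G_\delta$ subset of $\cX$, which depends only on $A$, $D$ and the pattern.
\end{enumerate}
In each case, if Assumption~\ref{ass:ctrl} also holds, then $R^* = \max\{h(A_0), H(\cM)\}$.
\end{thm}

The last theorem shows that the rate $H(\cM)$ can be due entirely to the disturbance, and that Theorem~\ref{thm:exact} does not extend to every $\varphi$.

\begin{thm}\label{thm:examples}
Among the plants satisfying Assumptions~\ref{ass:reg} and~\ref{ass:ctrl} are the following.
\begin{enumerate}[a)]
\item A smooth scalar plant with $R^* = 1$ for which, at every positive data rate, some strategy satisfies \eqref{eq:gs} and \eqref{eq:ag} for all solutions with $d \equiv 0$.
\item Two planar plants with the same $A$, $B$, $D$, $A_0$ and $\cM$, one with $R^* = 1$ and the other with $R^* = 0$.
\end{enumerate}
\end{thm}

These theorems concern the rate alone.
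The strategy below moves the state quickly over long distances, so its inputs and gains may be very large.

\section{Communication and control strategy}\label{sec:strat}
The strategy is built from finite families of inputs that shrink a given ball.

\begin{dfn}\label{dfn:book}
A \emph{codebook of radius $E > 0$} consists of an integer $m \geq 1$ and inputs $u_w$ on $[0, T_E)$, where $T_E := t_{m+1}$, indexed by the words $w \in \{0, \ldots, N-1\}^m$. It must have two properties:
\begin{enumerate}[a)]
\item for $0 \leq j \leq m$, the restriction of $u_w$ to $[0, t_{j+1})$ depends only on the first $j$ symbols of $w$;
\item for each $a \in \Ball(E)$, some word $w$ gives $|\xi(T_E, a, u_w)| \leq E/8$.
\end{enumerate}
Its \emph{overshoot} is the maximum of $|\xi(t, a, u_w)|$ over all $t \in [0, T_E]$, $a \in \Ball(E)$ and $w$.
\end{dfn}

Suppose that a codebook is given for each $E \in \{2^j : j \in \Z\}$.
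Let $\Lambda := e^{2 L \tau_s}$, and fix a power of two $\Omega \geq 2 (\Lambda + 1)$.
Time is divided into frames $[s_k, s_{k+1})$, with $s_0 = 0$, and we write $x_k := x(s_k)$.
The sensor and the controller keep a common radius $E_k$, starting from $E_0 = 1$.
In the terminology of \cite{ZY}, the state is \emph{visible} at $s_k$ if $|x_k| \leq E_k$ and \emph{lost} otherwise.

\subsection{Stabilizing stages}
Let the state be visible at $s_k$.
If $|x_k| \leq E_k/(4 \Lambda)$, the sensor sends the two symbols $0, 0$.
The frame then lasts $2 \tau_s$ and the input is zero.

Otherwise the frame is \emph{active}.
The sensor picks a word $w$ as in Definition~\ref{dfn:book}b), with $E = E_k$ and $a = x_k$, and sends the symbol $1$ followed by $w$.
The frame lasts $T_{E_k}$ and the controller applies $u_w(t - s_k)$.
Definition~\ref{dfn:book}a) makes this causal.

In both cases, $E_{k+1} := E_k/2$.

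\subsection{Searching stages}
If the state is lost at $s_k$, the sensor sends $0, 1$.
The frame lasts $2 \tau_s$, the input is zero, and
\[
	E_{k+1} := \max\{\Omega E_k, 1\}.
\]

\section{Approximation of reachable sets}\label{sec:reach}
We construct codebooks by arranging that the image of $\Ball(E)$ is nearly an ellipsoid, and then covering that ellipsoid.
Let $\varepsilon_0 := e^{-L \tau_s}/32$ and $C_0 := (2 \sqrt{n}/\varepsilon_0)^n$.
For an invertible $\Phi$, the ellipsoid $\Phi \Ball(E)$ lies in a box with half-sides $\sigma_i(\Phi) E$.
Covering this box by cubes with half-side $\varepsilon_0 E/\sqrt{n}$ shows that
\begin{equation}\label{eq:cover}
	\Phi \Ball(E) \text{ is covered by at most } C_0\, \omega(\Phi) \text{ balls of radius } \varepsilon_0 E.
\end{equation}

\subsection{Arbitrary radii}\label{ssec:global}
For $b \in \R^n$, let $v_b(y) := f(b + y) - f(b)$.
If $z$ and $z + y$ are disturbance-free solutions with the same input, then $\dot y = v_{z(t)}(y)$.
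The controller can therefore influence $y$, without knowing it, by choosing where $z$ spends its time.
Let $\cW$ be the closed convex hull of $\{v_b : b \in \R^n\}$ under locally uniform convergence.

\begin{lem}\label{lem:dither}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ctrl} hold.
Let $t \mapsto v(t, \cdot) \in \cW$ be piecewise continuous on $[0, T]$, and let $\Psi$ be the time-$T$ map of $\dot y = v(t, y)$.
For all $a \in \R^n$ and $E, \eta > 0$, there is an input $u$ such that
\[
	|\xi(T, a + y, u) - \xi(T, a, u) - \Psi(y)| \leq \eta \qquad \text{for all } y \in \Ball(E).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:dither}.
\end{proof}

\begin{lem}\label{lem:linear}
Under Assumption~\ref{ass:reg}, the linear field $y \mapsto M y$ belongs to $\cW$ for every $M \in \cM$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

Suppose that both assumptions hold and $R > H(\cM)$.
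By \eqref{eq:H}, some $\Phi_0 \in \cS_{T_0}(\cM)$ has $\omega(\Phi_0) < e^{R T_0}$.
Extend the corresponding $M(\cdot)$ periodically, and let $\Phi$ be its transition matrix over $[0, t_m]$.
Since $\omega$ is submultiplicative, we can fix $m$ so large that $C_0\, \omega(\Phi) \leq e^{R t_m} = N^m$.

Let $E > 0$.
By \eqref{eq:cover}, we can assign a point $c_w$ to each word so that the balls of radius $\varepsilon_0 E$ about these points cover $\Phi \Ball(E)$.
By Lemmas~\ref{lem:dither} and~\ref{lem:linear}, a single input $u$ on $[0, t_m)$ satisfies
\[
	|\xi(t_m, a, u) - \xi(t_m, 0, u) - \Phi a| \leq \varepsilon_0 E \qquad \text{for all } a \in \Ball(E).
\]
Use this input for all words, and put $z_w := \xi(t_m, 0, u) + c_w$.
For each $a \in \Ball(E)$, some $w$ then satisfies
\begin{equation}\label{eq:close}
	|\xi(t_m, a, u_w) - z_w| \leq e^{-L \tau_s} E/8.
\end{equation}
On $[t_m, t_{m+1})$, let $u_w$ steer $z_w$ to the origin.
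By Gronwall's inequality, \eqref{eq:close} implies Definition~\ref{dfn:book}b).
We thus have codebooks of all radii, with a common duration.

\subsection{Small radii}\label{ssec:local}
The codebooks just constructed need not have small overshoot when $E$ is small, so near the origin we use the linearization.
Suppose that both assumptions hold and $R > h(A_0)$.
Let $\Pi$ be the orthogonal projection onto the reachable subspace of $(A_0, B)$.
Stabilizability gives $(I - \Pi) e^{A_0 t} \to 0$ as $t \to \infty$.
Hence we can fix $m$ so large that $\Phi := e^{A_0 t_{m+1}}$ satisfies
\[
	C_0\, \omega(\Phi) \leq N^m, \qquad \|(I - \Pi) \Phi\| \leq 1/32.
\]
Cover $\Phi \Ball(1)$ by balls of radius $\varepsilon_0$ with centers $c_w$.
Choose inputs $\bar u_w$ that vanish on $[0, t_m)$ and steer $\dot y = A_0 y + B u$ from $0$ to $-\Pi c_w$ at time $t_{m+1}$.
From $y_0 \in \Ball(1)$, this linear system reaches
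\[
	\Phi y_0 - \Pi c_w = (I - \Pi) \Phi y_0 + \Pi (\Phi y_0 - c_w),
\]
which has norm at most $1/16$ for a suitable $w$.

Now apply $u_w := E \bar u_w$ to the plant with $d \equiv 0$.
The variable $y = x/E$ obeys $\dot y = f(E y)/E + B \bar u_w$.
The fields $f(E y)/E$ are $L$-Lipschitz and tend to $A_0 y$ locally uniformly as $E \to 0$.
By Gronwall's inequality, the solutions converge uniformly in $t \leq t_{m+1}$, $y_0 \in \Ball(1)$ and $w$.
For all sufficiently small $E$, we therefore have codebooks with a common duration and with overshoot $O(E)$.

\section{Stability analysis}\label{sec:proof}
We state one lemma for sufficiency and two for necessity, and then deduce Theorems~\ref{thm:bounds} and~\ref{thm:exact}.

\subsection{Sufficiency}
\begin{lem}\label{lem:iss}
Let Assumption~\ref{ass:reg} hold, and let the overshoots of the codebooks in Section~\ref{sec:strat} tend to zero as $E \to 0$.
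Then the strategy satisfies \eqref{eq:gs} and \eqref{eq:ag} for all solutions with $d \equiv 0$.
It achieves ISS if, in addition, there is a constant $C$ such that
\begin{equation}\label{eq:duration}
	e^{L T_E} \leq C \max\{1, \sqrt{E}\} \qquad \text{for all } E \in \{2^j : j \in \Z\}.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:iss}.
\end{proof}

\subsection{Necessity}
\begin{lem}\label{lem:confine}
Let $U$ be an open ball about the origin, and let $X \subset U$ be a ball of positive radius.
Let $g: \R^n \to \R^n$ be globally Lipschitz and $C^1$ on $U$, with $g'(U)$ contained in a compact convex set $\cA$.
Let $C > 0$ and $R \geq 0$.
Suppose that for each $T > 0$ there is a set of at most $C e^{R T}$ inputs with the following property: from every initial state in $X$, one of them keeps the solution of $\dot x = g(x) + B u$ in $U$ throughout $[0, T]$.
Then $R \geq H(\cA)$.
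\end{lem}
\begin{proof}
See Appendix~\ref{app:confine}.
\end{proof}
Since $\omega(\Phi) \geq \det \Phi$, we have $H(\cA) \geq \min_{M \in \cA} \operatorname{tr} M$.
For balls, Lemma~\ref{lem:confine} therefore strengthens the divergence bound on invariance entropy in \cite{CK}.
The next lemma is a standard consequence of a cone estimate.

\begin{lem}\label{lem:cont}
For every $M_0 \in \R^{n \times n}$, we have $H(\{M : \|M - M_0\| \leq \varepsilon\}) \to h(M_0)$ as $\varepsilon \to 0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}
\paragraph*{Part a):}
Use the codebooks of Section~\ref{ssec:local} for small radii and those of Section~\ref{ssec:global} for the other radii.
The overshoots tend to zero with $E$.
The durations take at most two values, so \eqref{eq:duration} holds, and Lemma~\ref{lem:iss} gives ISS.

\paragraph*{Part b):}
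A strategy can generate at most $N e^{R T}$ different inputs on $[0, T]$.
Given $\varepsilon > 0$, choose an open ball $U$ about the origin on which $f$ is $C^1$ and $\|f' - A_0\| \leq \varepsilon$.
By \eqref{eq:gs} with $d \equiv 0$, all solutions that start in a small enough ball about the origin remain in $U$.
Apply Lemma~\ref{lem:confine} with $g = f$, and let $\varepsilon \to 0$.
Lemma~\ref{lem:cont} gives $R \geq h(A_0)$.

Next, let $\psi$ be as in \eqref{eq:Hlow}, and put $\delta := \sup |\psi - \varphi|$ and $g(x) := A x + D \psi(x)$.
Run the same strategy on the plant $\dot x = g(x) + B u$, starting from $x_0 \in \Ball(1)$.
The resulting trajectory is also the closed-loop solution of \eqref{eq:sys} for the disturbance
\[
	d(t) := \psi(x(t)) - \varphi(x(t)).
\]
By \eqref{eq:gs}, it remains in $\Ball(\gamma_1(1) + \gamma_2(\delta))$.
Lemma~\ref{lem:confine}, applied to a larger open ball, gives $R \geq H(A + D\, \cconv\, \psi'(\R^n))$.
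Taking the supremum over $\psi$ yields $R \geq \Hlow$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
If $\chi$ is Lipschitz, each column of $r \chi_r'(x)$ is the difference of the means of $\chi$ over two opposite faces of $Q_r(x)$. Hence
\begin{equation}\label{eq:faces}
	\|\chi_r'(x)\| \leq \frac{2 \sqrt{n}}{r} \sup_{Q_r(x)} |\chi|.
\end{equation}
Adding a bounded Lipschitz map to $\varphi$ therefore leaves $\cN(\varphi)$ unchanged.
For each $\psi$ in \eqref{eq:Hlow}, we get $\cN(\varphi) = \cN(\psi) \subset \cconv\, \psi'(\R^n)$, so $\Hlow \leq H(\cM)$.
It remains to prove the reverse inequality; the formula for $R^*$ then follows from Theorem~\ref{thm:bounds}.

Every $\varphi_r$ is admissible in \eqref{eq:Hlow}.
By \eqref{eq:M} and compactness,
\begin{equation}\label{eq:outer}
	\sup_{x \in \R^n} \operatorname{dist} \big( \varphi_r'(x), \cN(\varphi) \big) \to 0 \qquad \text{as } r \to \infty.
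\end{equation}

\paragraph*{Case a):}
Let $\phi$ be positively homogeneous of degree one, with $\varphi - \phi$ bounded.
Then $\phi(x) = \lim_{s \to \infty} \varphi(s x)/s$, so $\phi$ is Lipschitz, and $\cN(\phi) = \cN(\varphi)$.
Let $\phi$ be differentiable at $x$.
Applying \eqref{eq:faces} to its first-order Taylor remainder gives $\phi_r'(x) \to \phi'(x)$ as $r \to 0$.
Homogeneity gives $\phi_r'(x) = \phi_{1/r}'(x/r^2)$, and so $\phi'(x) \in \cN(\varphi)$.
Thus $\cN(\varphi)$ is the closed convex hull of the Jacobians of $\phi$.
The choice $\psi = \phi_r$ in \eqref{eq:Hlow}, for any $r > 0$, now yields $\Hlow \geq H(\cM)$.

For bounded $\varphi$, take $\phi = 0$.
If $\varphi$ is piecewise affine with finitely many pieces, each component is a finite maximum of finite minima of affine functions \cite{Ovch}.
Deleting their constant terms gives a suitable $\phi$.

\paragraph*{Case b):}
Take $\psi = \varphi_r$ with $r \to \infty$, and use \eqref{eq:outer} and Lemma~\ref{lem:cont}.

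\paragraph*{Case c):}
Let $\cA$ be a compact convex set of triangular matrices of the same type.
Let $\Phi \in \cS_T(\cA)$ be generated by $M(\cdot)$, whose time average is $\bar M \in \cA$.
Then $\Phi$ is triangular with diagonal entries $e^{T \bar M_{ii}}$.
Its principal minor on the indices with $\bar M_{ii} > 0$ equals $e^{T h(\bar M)}$, so $\omega(\Phi) \geq e^{T h(\bar M)}$.
Together with constant choices of $M(\cdot)$, this gives $H(\cA) = \min_{\cA} h$.
Since $h$ is continuous, \eqref{eq:outer} yields $\Hlow \geq H(\cM)$.

\paragraph*{Case d):}
Let $\cV$ be the space of $n_d \times n$ matrices with the prescribed pattern, which we may assume to be nonzero, and let $\Ball_\cV$ be its closed unit ball.
For nonempty compact convex $\cN \subset \cV$, set
\[
	F(\cN) := H(A + D \cN), \qquad F_-(\cN) := \sup_{\varepsilon > 0} F(\cN + \varepsilon \Ball_\cV).
\]
By \eqref{eq:outer}, we have $F_-(\cN(\varphi)) \leq \Hlow \leq F(\cN(\varphi))$.
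It suffices to show that
\[
	\mathcal{G} := \{\varphi \in \cX : F_-(\cN(\varphi)) = F(\cN(\varphi))\}
\]
is a dense $G_\delta$ set.

The function $H$ is upper semicontinuous in the Hausdorff metric.
Indeed, if $\cA_j \to \cA$, the nearest-point projections onto $\cA_j$ (in the Frobenius norm) of a piecewise continuous $M: [0, T] \to \cA$ are piecewise continuous and converge uniformly to $M$.
Hence $F$ is upper semicontinuous.
The function $F_-$ is lower semicontinuous, because $F_-(\cN') \geq F(\cN + \varepsilon \Ball_\cV)$ whenever $\cN'$ is within $\varepsilon/2$ of $\cN$.
The map $\varphi \mapsto \cN(\varphi)$ is $1$-Lipschitz.
Thus $\mathcal{G}$ is the zero set of a nonnegative upper semicontinuous function on $\cX$, and so it is a $G_\delta$ set.

For density, we first perturb $\varphi$ so that $\cN(\varphi)$ has interior points in $\cV$.
For each permitted position $(i, j)$, choose a $C^1$ function $\zeta_{ij}$ that vanishes on $(-\infty, 0]$.
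We require that the derivatives $\zeta_{ij}'$ take values in $[0, 1]$, have disjoint supports, and each equal $1$ on arbitrarily long intervals.
Let $\chi \in \cX$ have $i$th component $\sum_j \zeta_{ij}(x_j)$.
Let $P_0 := 0$, and let $P_1, \ldots, P_p$ be the standard basis of $\cV$.
For each $l$, we have $\chi' \equiv P_l$ on arbitrarily large cubes.
Along a subsequence of those cubes, the means of $\varphi'$ converge to some $J_l \in \cV$, so $J_l + s P_l \in \cN(\varphi + s \chi)$ for all $s$.
In the basis $P_1, \ldots, P_p$, the determinant of the vectors $J_l - J_0 + s P_l$, $1 \leq l \leq p$, is a monic polynomial in $s$.
Hence $\cN(\varphi + s \chi)$ has interior points for all but finitely many $s$.

We may therefore assume that $\cN(\varphi)$ has an interior point $J$.
For $s > 0$, let
\[
	\varphi^s(x) := J x + s (\varphi(x) - J x), \qquad \cN^s := \cN(\varphi^s) = J + s (\cN(\varphi) - J).
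\]
If $s' > s$, then $\cN^{s'}$ contains a neighborhood of $\cN^s$ in $\cV$, so $F(\cN^{s'}) \leq F_-(\cN^s) \leq F(\cN^s)$.
It follows that $\varphi^s \in \mathcal{G}$ at every continuity point of the monotone function $s \mapsto F(\cN^s)$.
Such points accumulate at $s = 1$, which proves density. \qed

\section{Examples}\label{sec:ex}

\subsection{Explicit rates}
For a scalar plant $\dot x = f(x) + u + d$ satisfying Assumption~\ref{ass:reg}, Theorem~\ref{thm:exact}c) gives
\[
	R^* = \max \Big\{ 0,\ f'(0),\ \liminf_{r \to \infty}\, \inf_{x \in \R} \frac{f(x + r) - f(x)}{r} \Big\}.
\]
Next consider $\dot x_1 = x_2$, $\dot x_2 = \varphi(x) + u + d$.
For the inverted pendulum $\varphi(x) = a \sin x_1$ with $a > 0$, Theorem~\ref{thm:exact}a) gives $R^* = \sqrt{a}$.
Global ISS then needs only the local rate.

Time-varying matrices are essential in \eqref{eq:H}.
In the same second-order plant, let $\varphi$ be Lipschitz, equal to $-x_1 - x_2$ near the origin, and equal to
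\[
	\max\{3 x_1 - 2 x_2,\ -(1 + \mu^2) x_1 + 2 x_2\}
\]
outside a ball, where $\mu \geq 0$.
Then $h(A_0) = 0$, Theorem~\ref{thm:exact}a) applies, and $\cM$ is the segment joining
\[
	M_1 = \begin{bmatrix} 0 & 1 \\ 3 & -2 \end{bmatrix} \quad \text{and} \quad M_2 = \begin{bmatrix} 0 & 1 \\ -1 - \mu^2 & 2 \end{bmatrix}.
\]
The eigenvalues of $M_1$ are $1$ and $-3$, and those of $M_2$ are $1 \pm \mathrm{i} \mu$.
If $\mu = 0$, every matrix in $\cM$ fixes $(1, 1)^\top$.
Hence $1 \leq H(\cM) \leq h(M_1) = 1$, and $R^* = 1$.
If $\mu > 0$, then for some $s > 0$ the matrix $e^{s M_2}$ maps the unstable eigenline of $M_1$ to the stable one.
This gives $\|e^{t M_1} e^{s M_2} e^{t M_1}\| = O(e^{-2t})$, so $R^* = 0$.
Yet for small $\mu$, every matrix in $\cM$ has an eigenvalue close to $1$.
The example also shows that $R^*$ can be discontinuous in the parameters of the plant.

\subsection{Proof of Theorem~\ref{thm:examples}}
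\paragraph*{Part a):}
Let $\beta$ be smooth and supported in $[-2, 2]$, with $\beta(y) = -2 y$ for $|y| \leq 1$.
Call a subset of $\R$ \emph{separated} if its points are at least $4$ apart.
List the nonempty finite separated sets of rationals so that each occurs infinitely often.
Place translates of them one after another in $[4, \infty)$, with gaps that are at least $4$ and tend to infinity.
Let $P$ be their union together with the point $0$, and consider
\[
	\dot x = x + \varphi(x) + u + d, \qquad \varphi(x) := \sum_{p \in P} \beta(x - p).
\]
Both assumptions hold, $\varphi$ is bounded, $A_0 = -1$, and $\cM = \{1\}$.
Theorem~\ref{thm:exact} gives $R^* = 1$.

For every finite separated set $Y$ containing $0$, the field $y \mapsto y + \sum_{p \in Y} \beta(y - p)$ belongs to $\cW$.
For rational $Y$ it is a limit of fields $v_b$ by the construction of $P$, and the general case follows by approximation.
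Hence, for each positive integer $K$, Lemma~\ref{lem:dither} applies to
\[
	v(t, y) := y + \sum_{|i| \leq K} \beta(y - 4 i e^t).
\]
If a solution of $\dot y = v(t, y)$ starts within distance $1$ of $4 i$, where $|i| \leq K$, then $\frac{d}{dt} (y - 4 i e^t) = -(y - 4 i e^t)$.
Thus $|y(t) - 4 i e^t| \leq e^{-t}$.

Fix any $\tau_s$, $N$ and $E$, and apply zero input on $[0, t_1)$.
For $a \in \Ball(E)$, the state $\xi(t_1, a, 0)$ lies within distance $1$ of $c + 4 i$ for some $c \in \{0, 2\}$ and $|i| \leq K$, with $K$ independent of $a$.
Let the first symbol of $w$ encode $c$ and the other $m - 1$ symbols encode $i$; this is possible for large $m$.
On $[t_1, t_m)$, apply the input given by Lemma~\ref{lem:dither} for the field $v$, the initial point $c$, the radius $4 K + 1$, and a tolerance $\eta$.
This input depends only on the first symbol.
At time $t_m$, the state is within $e^{-t_{m-1}} + \eta$ of a point $z_w$ determined by $w$.
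For large $m$ and small $\eta$ we obtain \eqref{eq:close}, and we complete the codebook by steering $z_w$ to the origin.
For small radii, use Section~\ref{ssec:local} instead, which applies because $h(A_0) = 0 < R$.
The first assertion of Lemma~\ref{lem:iss} finishes the proof.

\paragraph*{Part b):}
We adapt the slow rotation in \cite[Example~1.1]{BM}.
Take $n = 2$, $A = 0$ and $B = D = I$.
Let $f^0$ be Lipschitz, equal to $-x$ near the origin, and equal to $(x_1, \max\{x_2, -3 x_2\})$ outside $\Ball(1)$.
Then $A_0 = -I$ and $\cM = \{\operatorname{diag}(1, a) : -3 \leq a \leq 1\}$.
By Theorem~\ref{thm:exact}a), this plant has $R^* = H(\cM) = 1$.

Let $b_k := e^{k^3}$ for $k \geq 1$.
Let $\zeta$ be continuous, zero on $(-\infty, b_1]$, and affine with slope $\pi/(2k)$ on $[b_k, b_{k+1}]$.
The second plant has
\[
	f^1(x) := f^0(x) + (-\zeta(x_2), \zeta(x_1)).
\]
It has the same $A_0$.
It also has the same $\cM$, because $\zeta'$ is bounded and tends to zero at infinity.

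Fix any $\tau_s$ and $N$, and a large integer $k_0$.
Given $E$, let $k$ be the least integer with $k \geq k_0$ and $e^{k^2} \geq E$.
Let $m$ be the least integer with $t_m \geq 3 k$, and put $s := (t_m - k)/2 \geq k$.
Let $\Delta := \operatorname{diag}(1, -3)$, let $Z$ be the rotation by $\pi/2$, and let $b$ be the center of the square $[b_k, b_{k+1}]^2$.
Follow the field $\Delta y$ for time $s$, then $v_b$ for time $k$, and then $\Delta y$ for time $s$.
These fields belong to $\cW$ by Lemma~\ref{lem:linear}.
Solutions from $\Ball(E)$ have norm at most $e^{k^2 + L (3 k + \tau_s)}$, which is less than $(b_{k+1} - b_k)/2$ if $k_0$ is large.
In that range $v_b(y) = (I + \frac{\pi}{2k} Z) y$.
The resulting map on $\Ball(E)$ is therefore
\[
	e^{s \Delta}\, e^k Z\, e^{s \Delta} = e^{k - 2s} Z,
\]
whose norm is at most $e^{-k_0}$.
For large $k_0$, Lemma~\ref{lem:dither} gives \eqref{eq:close} with one input $u$ for all words and $z_w = \xi(t_m, 0, u)$.
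This yields a codebook of radius $E$ with
\[
	T_E \leq 3 k + 2 \tau_s = O \big( 1 + \sqrt{(\ln E)^+} \big).
\]
For small radii, use Section~\ref{ssec:local} instead.
Then \eqref{eq:duration} holds, and Lemma~\ref{lem:iss} gives ISS at every positive rate. \qed

\section{Conclusion}\label{sec:end}
Under Assumptions~\ref{ass:reg} and~\ref{ass:ctrl}, and in the cases of Theorem~\ref{thm:exact}, the minimal data rate for ISS is determined by two linear objects: the linearization at the origin and the set of Jacobians averaged over large cubes.
The second can force a positive rate on a plant that, without disturbances, is stabilizable at every positive rate.

We have not determined $R^*$ for all exceptional plants, or decided whether the infimum is attained.
Plants with input constraints or weaker controllability also remain open.
The lower bound of Theorem~\ref{thm:bounds}b) applies to them unchanged, but the construction of Section~\ref{ssec:global} does not.

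\appendix
\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:dither}}\label{app:dither}
Every field in $\cW$ is $L$-Lipschitz and vanishes at the origin.
All solutions considered below that start in $\Ball(E)$ therefore remain in $\Ball(\rho)$, where $\rho := E e^{L T}$, and have speed at most $L \rho$.
We change the field three times, each time moving the time-$T$ map by at most $\eta/3$ on $\Ball(E)$.

First, approximate $v$ uniformly on $[0, T] \times \Ball(\rho)$ by a finite convex combination $\sum_l \alpha_l(t) v_{b_l}$ with piecewise constant weights.
Gronwall's inequality makes the change in the time-$T$ map as small as desired.

Second, split $[0, T]$ into intervals of length at most $\tau$ on which the weights are constant.
On each interval, let $b(t)$ take the value $b_l$ for a fraction $\alpha_l$ of the time, for each $l$ in turn.
Over an interval of length $\tau'$, both the convex combination and the field $v_{b(t)}$ send $y$ to $y + \tau' \sum_l \alpha_l v_{b_l}(y)$, up to an error of at most $L^2 \rho \tau'^2$.
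Their time-$T$ maps thus differ by at most $2 L^2 \rho T e^{L T} \tau$.
Fix $\tau$ so that this is at most $\eta/3$.

Third, let $\varepsilon \in (0, T)$, and split $[0, T]$ into still shorter intervals on which $b(\cdot)$ is constant.
During the first fraction $\varepsilon/T$ of each interval, steer $z(t) := \xi(t, a, u)$ to the current value of $b$, using Assumption~\ref{ass:ctrl}.
For the rest of the interval, set $u = 0$.
If the intervals are short enough, then $|z(t) - b(t)| \leq \varepsilon$ outside a set of times of measure $\varepsilon$.
For all $z$, $b$ and $y$,
\[
	|v_z(y) - v_b(y)| \leq 2 L \min\{|z - b|, |y|\}.
\]
Hence the time-$T$ maps of $v_{z(t)}$ and $v_{b(t)}$ differ by at most $2 L e^{L T} (T + \rho) \varepsilon$, which is at most $\eta/3$ for small $\varepsilon$.
The time-$T$ map of $v_{z(t)}$ is exactly $y \mapsto \xi(T, a + y, u) - \xi(T, a, u)$.

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}
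The mean of $v_b$ over $b \in Q_r(a)$ is a limit of Riemann sums, so it belongs to $\cW$.
It equals $y \mapsto f_r(a + y) - f_r(a)$.
The symmetric difference of $Q_r(a + y)$ and $Q_r(a)$ has volume at most $2 n |y| r^{n-1}$.
Hence $\|f_r'(a + y) - f_r'(a)\| \leq 2 n L |y|/r$, and
\[
	|f_r(a + y) - f_r(a) - (A + D \varphi_r'(a)) y| \leq n L |y|^2/r.
\]
Pass to the limit along the sequences in \eqref{eq:M}, and use that $\cW$ is closed and convex.

\subsection{Proof of Lemma~\ref{lem:iss}}\label{app:iss}
We prove the second assertion.
The first follows from the same argument with all $\nu_k$ equal to zero, in which case \eqref{eq:duration} is not used.
We may assume that $\|d\|_{[0, \infty)} < \infty$ and $C \geq \Lambda$.

\paragraph*{Bounds over one frame:}
Let $c := C (1 + \|D\|)$ and $\nu(r) := c r + 2 c^2 r^2$.
Put $\delta_k := \|d\|_{[s_k, s_{k+1}]}$ and $\nu_k := \nu(\delta_k)$.
During frame $k$, compare the state with the disturbance-free solution that has the same input and starts from $x_k$.
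By Gronwall's inequality, they differ by at most $c \delta_k \leq \nu_k$ if the frame is not active.
If it is active, they differ by at most
\[
	\max\{1, \sqrt{E_k}\}\, c \delta_k \leq E_k/8 + \nu_k.
\]
The overshoots are finite and tend to zero with $E$, so they are bounded by $\alpha_0(E)$ for some $\alpha_0 \in \KInf$.
In an active frame we have $E_k < 4 \Lambda |x_k|$.
With $\alpha(r) := \alpha_0(4 \Lambda r) + \Lambda r$, it follows that
\begin{alignat}{2}
	|x_{k+1}| &\leq E_k/4 + \nu_k &\qquad& \text{if the state is visible at } s_k, \label{eq:A} \\
	|x_{k+1}| &\leq \Lambda |x_k| + \nu_k && \text{for all } k, \label{eq:B} \\
	|x(t)| &\leq \alpha(|x_k|) + \nu_k && \text{for all } k \text{ and } t \in [s_k, s_{k+1}]. \label{eq:C}
\end{alignat}
Call $j \geq 1$ an \emph{escape} if the state is visible at $s_{j-1}$ and lost at $s_j$.
At an escape, $|x_j| > E_j = E_{j-1}/2$, so \eqref{eq:A} gives
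\begin{equation}\label{eq:escape}
	E_j < |x_j| < 2 \nu_{j-1}.
\end{equation}

\paragraph*{Bounds between escapes:}
Let $j$ be zero or an escape, and consider the indices $j + i$, $i \geq 0$, that precede the next escape.
They form a possibly empty run of lost indices, followed by visible ones.
Let $r := \max\{|x_j|, \sup_{k \geq j} \nu_k\}$ and $\Lambda_1 := \Lambda + 1$.
Then $E_j \leq \max\{1, r\}$, and \eqref{eq:B} gives
\begin{equation}\label{eq:grow}
	|x_{j+i}| \leq \Lambda_1^i r.
\end{equation}
If $j + i$ is lost and $i \geq 1$, then $\Omega^{i-1} \leq E_{j+i} < \Lambda_1^i r$, so $2^{i-1} < \Lambda_1 r$.
The number $l$ of lost indices is therefore at most $\ell(r) := 2 + \log_2 \max\{1, \Lambda_1 r\}$.
At a visible index, $|x_{j+i}| \leq E_{j+i} \leq \Omega^l \max\{1, r\}\, 2^{l-i}$.
Using \eqref{eq:grow} at the lost indices, we find in both cases that
\begin{equation}\label{eq:decay}
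	|x_{j+i}| \leq \Gamma(r)\, 2^{-i}, \qquad \Gamma(r) := (2 \Omega)^{\ell(r)} \max\{1, r\}.
\end{equation}
Choose $\vartheta \in (0, 1)$ so that $q := \Lambda_1^\vartheta\, 2^{\vartheta - 1} < 1$.
A weighted geometric mean of \eqref{eq:grow} and \eqref{eq:decay} gives
\begin{equation}\label{eq:cycle}
	|x_{j+i}| \leq \kappa(r)\, q^i, \qquad \kappa(r) := r^\vartheta\, \Gamma(r)^{1 - \vartheta},
\end{equation}
where $\kappa \in \KInf$.

\paragraph*{The ISS estimates:}
By \eqref{eq:escape} and \eqref{eq:cycle}, we have $|x_k| \leq \max\{\kappa(|x_0|), \kappa(2 \sup_i \nu_i)\}$ for all $k$.
If there are finitely many escapes, \eqref{eq:cycle} gives $x_k \to 0$.
If there are infinitely many, then $r \leq 2 \sup_{k \geq j-1} \nu_k$ at each escape $j$, so $\limsup_k |x_k| \leq \kappa(2 \limsup_k \nu_k)$.
Since $s_k \to \infty$, the bound \eqref{eq:C} now yields \eqref{eq:gs} and \eqref{eq:ag} with
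\[
	\gamma_1(r) := \alpha(\kappa(r)), \qquad \gamma_2(r) = \gamma_3(r) := \alpha \big( \kappa(2 \nu(r)) \big) + \nu(r).
\]

\subsection{Proof of Lemma~\ref{lem:confine}}\label{app:confine}
Write $\cS_T := \cS_T(\cA)$ and $\ell := \max_{M \in \cA} \|M\|$, and let $\rho$ be the radius of $U$.
By a \emph{minor} we mean a function $\mu(\Phi) = \det(Q^\top \Phi P)$, where $P$ and $Q$ are $n \times k$ matrices with orthonormal columns and $1 \leq k \leq n$.

\paragraph*{Step 1: Making minors small.}
We claim that there is a constant $C_1$ with the following property.
For every $T > 0$ and every list of at most $n$ minors, some $\Phi \in \cS_T$ satisfies one of these alternatives:
\begin{enumerate}[(i)]
\item one of the minors vanishes at $\Phi$;
\item all of them have absolute value at most $C_1 e^{R T}$ at $\Phi$.
\end{enumerate}

For each input, the initial states whose solutions stay in $U$ on $[0, T]$ form an open set.
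By hypothesis, one of these sets, say $O$, has volume at least $\operatorname{vol}(X)/(C e^{R T})$.
Let $\Psi: O \to U$ be the time-$T$ map for the corresponding input.
It is $C^1$, and the variational equation gives $\Psi'(a) \in \cS_T$.
The difference of two solutions $x$ and $\tilde x$ that start in $O$ obeys a linear equation with the continuous matrix
\[
	\int_0^1 g' \big( \tilde x(t) + s (x(t) - \tilde x(t)) \big)\, ds.
\]
This matrix lies in $\cA$, because $U$ and $\cA$ are convex.
Hence, for all $a, \tilde a \in O$,
\begin{equation}\label{eq:secant}
	\Psi(a) - \Psi(\tilde a) = \Phi (a - \tilde a) \qquad \text{for some } \Phi \in \cS_T.
\end{equation}

Suppose that (i) fails throughout $\cS_T$, and let $\mu(\Phi) = \det(Q^\top \Phi P)$ be in the list.
Complete $P$ to an orthogonal matrix $[P\ P_\perp]$, and define
\[
	\pi(a) := \big( Q^\top \Psi(a),\, P_\perp^\top a \big) \in [-\rho, \rho]^n, \qquad a \in O.
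\]
If $\pi(a) = \pi(\tilde a)$, then $a - \tilde a = P z$ for some $z$, and \eqref{eq:secant} gives $Q^\top \Phi P z = 0$.
Since $\mu(\Phi) \neq 0$, we get $z = 0$.
Thus $\pi$ is injective.
The matrix $\pi'(a) [P\ P_\perp]$ is block triangular with diagonal blocks $Q^\top \Psi'(a) P$ and $I$.
The change of variables formula therefore gives
\[
	\int_O |\mu(\Psi'(a))|\, da = \operatorname{vol}(\pi(O)) \leq (2 \rho)^n.
\]
Sum this over the list.
At some $a \in O$, the sum of the absolute values of the minors at $\Psi'(a)$ is at most $n (2 \rho)^n/\operatorname{vol}(O)$.
This proves (ii) with $C_1 := C n (2 \rho)^n/\operatorname{vol}(X)$.

\paragraph*{Step 2: An extremal vector of exponents.}
For $G \in \cS_t$, the \emph{exponent vector} $t^{-1} (\ln \sigma_1(G), \ldots, \ln \sigma_n(G))$ lies in $[-\ell, \ell]^n$.
Let $\mathcal{L}$ be the set of limits of such vectors along sequences with $t \to \infty$; this is a continuous-time form of the joint spectrum of \cite{BS}.
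The set $\mathcal{L}$ is nonempty and compact, and its elements have nonincreasing coordinates.
By \eqref{eq:H}, each $\lambda \in \mathcal{L}$ satisfies $\sum_i \lambda_i^+ \geq H(\cA)$.

Fix $\varepsilon > 0$.
Let $\theta$ be the convex function with $\theta(0) = 0$ and $\theta'(s) = \min\{s^+/\varepsilon, 1\}$.
For $\lambda \in \R^n$, put
\[
	\Theta(\lambda) := \sum_{i=1}^n \theta(\lambda_i), \qquad \Sigma_k(\lambda) := \lambda_1 + \cdots + \lambda_k.
\]
Let $\lambda^*$ minimize $\Theta$ on $\mathcal{L}$.
With the conventions $\lambda_{n+1}^* := -\infty$ and $\theta'(-\infty) := 0$, define
\[
	p_k := \theta'(\lambda_k^*) - \theta'(\lambda_{k+1}^*) \geq 0, \quad 1 \leq k \leq n, \qquad \mathcal{I} := \{k : p_k > 0\}.
\]
Then $\sum_k p_k \leq 1$, and $\lambda_k^* > \lambda_{k+1}^*$ for every $k \in \mathcal{I}$.
These gaps will take the place of a hyperbolicity assumption.
Summation by parts gives
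\begin{equation}\label{eq:target}
	\sum_k p_k \Sigma_k(\lambda^*) = \sum_i \theta'(\lambda_i^*) \lambda_i^* \geq \sum_i (\lambda_i^*)^+ - n \varepsilon \geq H(\cA) - n \varepsilon.
\end{equation}
Since $\varepsilon$ is arbitrary, it suffices to prove that the left side is at most $R$.
This is clear if $\mathcal{I}$ is empty, so assume that it is not.

\paragraph*{Step 3: A competing vector.}
Let $b := n \ell/\min_{k \in \mathcal{I}} p_k$.
Take any $\eta > 0$ so small that
\begin{equation}\label{eq:eta}
	\eta n \ell - (\lambda_k^* - \lambda_{k+1}^*) \leq -\eta b \qquad \text{for all } k \in \mathcal{I}.
\end{equation}
Choose $T_j \to \infty$ and $G_j \in \cS_{T_j}$ whose exponent vectors tend to $\lambda^*$.

For the moment fix $j$, and take a singular value decomposition $G_j = P \Delta Q^\top$ with $\Delta = \operatorname{diag}(\sigma_1, \ldots, \sigma_n)$.
Put $\sigma_{n+1} := 0$.
Let $\mu_k(\Phi)$ be the leading principal $k \times k$ minor of $Q^\top \Phi P$.
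Apply Step~1 with $T = \eta T_j$ to the list $(\mu_k)_{k \in \mathcal{I}}$, and call the resulting matrix $\Phi_j$.
Then
\[
	\tilde G_j := G_j \Phi_j G_j = P \Delta (Q^\top \Phi_j P) \Delta Q^\top \in \cS_{(2 + \eta) T_j}.
\]
The leading entry of $\wedge^k (\Delta Q^\top \Phi_j P \Delta)$ is $(\sigma_1 \cdots \sigma_k)^2 \mu_k(\Phi_j)$.
Every other entry has absolute value at most $(\sigma_1 \cdots \sigma_k)^2 (\sigma_{k+1}/\sigma_k) \|\Phi_j\|^k$.
This matrix has at most $2^n$ rows, so
\begin{equation}\label{eq:sandwich}
	\|\wedge^k \tilde G_j\| \leq 2^n \|\wedge^k G_j\|^2 \max \Big\{ |\mu_k(\Phi_j)|,\ \frac{\sigma_{k+1}}{\sigma_k}\, e^{n \ell \eta T_j} \Big\}.
\end{equation}
Both terms in the maximum are at most $e^{n \ell \eta T_j}$.

Pass to a subsequence along which the exponent vectors of $\tilde G_j$ converge to some $\tilde\lambda \in \mathcal{L}$.
We may also assume that either (ii) holds for all $j$, or (i) holds for all $j$ with one and the same index $k_0 \in \mathcal{I}$.
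In case (ii), set $c_k := R$ for $k \in \mathcal{I}$.
In case (i), set $c_{k_0} := -b$.
In both cases, set $c_k := n \ell$ for all remaining $k$.
Take logarithms in \eqref{eq:sandwich}, divide by $T_j$, and let $j \to \infty$.
Using \eqref{eq:eta}, we obtain
\begin{equation}\label{eq:major}
	(2 + \eta)\, \Sigma_k(\tilde\lambda) \leq 2\, \Sigma_k(\lambda^*) + \eta c_k, \qquad 1 \leq k \leq n.
\end{equation}
Moreover,
\begin{equation}\label{eq:pc}
	\sum_k p_k c_k \leq R.
\end{equation}
In case (ii) this follows from $\sum_k p_k \leq 1$.
In case (i) the sum is at most $n \ell - p_{k_0} b \leq 0$.

\paragraph*{Step 4: First-order optimality.}
Define $y \in \R^n$ by its partial sums:
\[
	\Sigma_k(y) := \Sigma_k(\lambda^*) + \frac{\eta}{2 + \eta} \big( c_k - \Sigma_k(\lambda^*) \big).
\]
The numbers $c_k$ are bounded independently of $\eta$, so $|y - \lambda^*| = O(\eta)$.
By \eqref{eq:major}, we have $\Sigma_k(\tilde\lambda) \leq \Sigma_k(y)$ for all $k$.
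The numbers $\theta'(\tilde\lambda_i)$ are nonnegative and nonincreasing in $i$.
Convexity and summation by parts thus give
\[
	\Theta(y) - \Theta(\tilde\lambda) \geq \sum_i \theta'(\tilde\lambda_i) (y_i - \tilde\lambda_i) \geq 0.
\]
Hence $\Theta(y) \geq \Theta(\lambda^*)$, by the minimality of $\lambda^*$.
Since $\theta'$ is $(1/\varepsilon)$-Lipschitz,
\[
	0 \leq \Theta(y) - \Theta(\lambda^*) \leq \sum_i \theta'(\lambda_i^*) (y_i - \lambda_i^*) + \frac{|y - \lambda^*|^2}{2 \varepsilon} = \frac{\eta}{2 + \eta} \sum_k p_k \big( c_k - \Sigma_k(\lambda^*) \big) + O(\eta^2).
\]
With \eqref{eq:pc}, this gives $\sum_k p_k \Sigma_k(\lambda^*) \leq R + O(\eta)$.
Letting $\eta \to 0$ and using \eqref{eq:target}, we find that $H(\cA) \leq R + n \varepsilon$, as required.

\subsection{Proof of Lemma~\ref{lem:cont}}\label{app:cont}
Let $h_0 := h(M_0)$.
The sets in question contain $M_0$, so their least entropy lies in $[0, h_0]$.
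We may assume that $h_0 > 0$.
Let $k$ be the number of eigenvalues of $M_0$ with positive real part.
If $\dot\Phi = M(t) \Phi$ and $\Phi(0) = I$, then $z(t) := (\wedge^k \Phi(t)) z(0)$ solves $\dot z = M(t)^{[k]} z$.
Here the additive compound $M^{[k]}$ is linear in $M$, and its eigenvalues are the sums of $k$ eigenvalues of $M$ with distinct indices.

Thus $h_0$ is a simple eigenvalue of $M_0^{[k]}$, and all others have real part less than $h_0 - \delta$ for some $\delta > 0$.
Choose coordinates $z = (z_1, z_2)$, with $z_1 \in \R$, in which $M_0^{[k]} = \operatorname{diag}(h_0, Y)$ and $z_2^\top Y z_2 \leq (h_0 - \delta) |z_2|^2$.
In these coordinates, $\|M - M_0\| \leq \varepsilon$ implies $\|M^{[k]} - M_0^{[k]}\| \leq c \varepsilon$ for a fixed constant $c$.
If $2 c \varepsilon \leq \delta$, then
\[
	\frac{d}{dt} \big( z_1^2 - |z_2|^2 \big) \geq 2 (h_0 - c \varepsilon) z_1^2 - 2 (h_0 - \delta + c \varepsilon) |z_2|^2 \geq 2 (h_0 - c \varepsilon) \big( z_1^2 - |z_2|^2 \big).
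\]
Starting from $z(0) = (1, 0)$, we obtain $\omega(\Phi(t)) \geq c' e^{(h_0 - c \varepsilon) t}$ for a fixed $c' > 0$.
Apply this to the periodic extension of a function $M(\cdot)$ given on $[0, T]$.
Submultiplicativity then yields $T^{-1} \ln \omega(\Phi(T)) \geq h_0 - c \varepsilon$, which proves the lemma.

\end{document}
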